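# What Does It Cost to Trust Source Geometry? Exact Minimax Volumes for Open-Set Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

An open-set classifier must accept known classes in an unseen domain while keeping its acceptance regions small. We determine the least volume that makes this possible, over all measurable regions and to exact exponential order, in two regimes. Let $d$ be the feature dimension, and allow failure on $m$ of $S+1$ exchangeable domains.

When $m$ is small compared with $d$, the minimax volume is that of a water-filling spiked support. Its water budget is the squared harmonic mean of the $m+1$ longest semi-axes of the domain shift.

When $d/m\to\theta\in(0,1)$, a learner can compete with the smallest ellipsoid containing the source features. The best possible ratio of volume radii is $e(1-\theta)^{(1-\theta)/\theta}$, which never exceeds $e$. The best linearly equivariant rule has ratio $(1-\theta)^{-1/2}$, which is unbounded. Mahalanobis-type regions are therefore exponentially too large. The proof rests on a new inequality of Loomis–Whitney type for sets of matrices.

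## 1 Introduction

Open-set domain generalization (OSDG) learns acceptance regions from source domains and uses them in a new domain. A region that follows the sources too closely rejects shifted known samples. A large region admits unknown classes.

AdaSpike (Anonymous, 2027) asks how much source geometry such a region should retain. It keeps the leading eigenvalues of a class second moment and raises the others to a common floor, spending a budget $\varepsilon$ equal to the largest discrepancy between sources. Its analysis shows that, for a given $\varepsilon$, this shape minimizes an upper bound on the risk among ellipsoids. The analysis does not identify the right budget, say what additional domains buy, or exclude much smaller regions of another shape.

We study the underlying question: *what is the smallest region that can be learned from $S$ domains and still cover the next one?* Our contributions are the following.

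- **Few domains.** We show that the spiked volume is minimax among all measurable regions, and we identify the correct budget. The result is sharp in high dimension even with three sources. An explicit rule adapts to the unknown size of the shift at the cost of one more permitted failure.
- **Many domains.** We find the exact price of competing with fully anisotropic geometry. It is finite precisely when $m\ge d$.
- **Suboptimality of Mahalanobis regions.** We also find the exact price for rules that commute with linear changes of features. It is strictly larger at every ratio $d/m\to\theta\in(0,1)$.

## 2 Theoretical Analysis

**Problem Setup.** Fix a representation, a known class and its prototype. As in AdaSpike, we work in the tangent space $\mathbb R^d$ at the prototype. A *domain* is the distribution of the class's features in that space.

The target $P_0$ and the sources $P_1,\dots,P_S$ are exchangeable. This includes independent draws from a meta-distribution. It also includes leave-one-domain-out evaluation on any fixed benchmark. A *rule* is a measurable, possibly randomized map from the sources to a Borel set $\widehat A\subseteq\mathbb R^d$.

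**Definition 1 (Validity).** Fix $\alpha\in[0,1)$ and an integer $1\le m\le S$, and put
$$\delta=\frac m{S+1},\qquad n=m+1 .$$
A region $A$ *covers* $P$ if $P(A)\ge1-\alpha$. A rule is *valid* on a class of domain tuples if, under every exchangeable law on that class, $\widehat A$ covers $P_0$ with probability at least $1-\delta$.

A valid rule rejects a known target sample with probability at most $\alpha+\delta$. Under AdaSpike's assumption that unknowns have density at most $C_{\mathcal U}$, the class contributes at most $C_{\mathcal U}\operatorname{vol}(\widehat A)$ to false acceptance.

Rules that are valid without assumptions on the shift also need no finite-sample correction. Empirical distributions of equally many samples per domain are exchangeable, and a fresh target sample has the law of a random point of the target's sample.

The next proposition explains why the results depend on $S$ and $\delta$ only through $m$.

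**Proposition 1 (Selection and Hard Domains).**

(a) *Suppose that a collection of domains generates finitely many candidates. Each is built from at most $m$ domains and has a score and a region that depend only on them. Suppose that the region of any best candidate covers all domains not used to build it. Then returning the region of the best source candidate, with ties broken at random, is valid.*

(b) *Put $n$ random domains and $S+1-n$ fixed domains in an independent, uniformly random order. If a rule is valid under this law, then one of the $n$ domains is covered with probability at least $1/n$ when it is the target.*

**Few Domains.** Let $C\succ0$ be a fixed reference geometry, such as the second moment of a separate anchor domain. Let its eigenvalues be $\gamma_j$. For $\varepsilon>0$, define $\tau$ by $\sum_j(\tau-\gamma_j)_+=\varepsilon$. The spiked matrix $M_\varepsilon$ has the eigenvectors of $C$ and eigenvalues $\max(\gamma_j,\tau)$. The support $\{x:x^\top M_\varepsilon^{-1}x\le d/\alpha\}$ has volume
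$$V(\varepsilon)=\omega_d(d/\alpha)^{d/2}\det(M_\varepsilon)^{1/2},$$
where $\omega_d$ is the volume of the unit ball.

**Definition 2 (Shift Profile).** Let $T_s=\mathbb E_{P_s}[xx^\top]$ be finite, and let $D_s=(T_s-C)_+$ be the positive part. Domains have *profile* $a_1\ge\dots\ge a_d>0$ if some symmetric $E$ with eigenvalues $a_j^2$ satisfies $\operatorname{tr}(E^{-1}D_s)\le1$ for each of them. The eigenvectors of $E$ are unknown. Put
$$H_j=\frac{j}{1/a_1+\dots+1/a_j}.$$

AdaSpike's nuclear-norm bound $b$, applied to $T_s-C$, gives the flat profile $a_j=\sqrt b$. Let $V^\star(a)$ be the least worst-case volume of a rule that is valid on tuples with profile $a$.

**Theorem 1 (Minimax Spiked Support).** *Let $0<\alpha<1$ and $m<d$.*

(a) *The minimax volume satisfies*
$$e^{-O_\alpha(n^{1/3}d^{2/3})}\ \le\ \frac{V^\star(a)}{V(H_n^2)}\ \le\ 2\Big(\frac{m\sqrt d\,a_1}{H_n}\Big)^m .$$
*In particular, the $d$-th root of this ratio tends to $1$ when $m\log(da_1/H_n)=o(d)$.*

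(b) *A single ellipsoidal rule is valid for all domains with finite second moments. For every profile $a$ that the sources have, its volume is at most $2(m\sqrt d\,a_1/H_m)^m\,V(H_m^2)$.*

The number of reference directions to trust is thus $\#\{j:\gamma_j>\tau\}$, computed with $\varepsilon=H_n^2$. The optimal region also stretches along shifts observed in the sources, at a subexponential cost in volume.

**Many Domains.** We now drop the reference and the profile. Take $\alpha=0$, and let the domains be finitely supported in a fixed ball $\mathbb B$ about the origin, as samples of normalized features are. For a finite set or tuple $K$, define
$$v(K)=\inf\{\det(M)^{1/2}:\ M\succ0,\ x^\top M^{-1}x\le1\text{ for all }x\in K\}.$$
Thus $\omega_dv(K)$ is the volume of the smallest centered ellipsoid containing $K$.

**Definition 3 (Price of Full Trust).** The *price* of a rule is the least $\Lambda$ such that $\operatorname{vol}(\widehat A)\le\Lambda\,\omega_dv(K)$ always holds, where $K$ is the set of all source features. Let $\Lambda^\star$ be the infimum of the prices of valid rules.

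**Theorem 2 (Exact Price of Full Trust).** *For $n>d$, let*
$$\Gamma(d,n)=\prod_{j=0}^{d-1}\frac n{n-j}.$$

(a) *$\Lambda^\star$ is finite if and only if $m\ge d$.*

(b) *For $n\ge d+2$,*
$$\Gamma(d,n)\,n^{-O(\sqrt d)}\ \le\ \Lambda^\star\ \le\ \Gamma(d,n)\,n^{O(n^2/(n-d)^2)}.$$
*Hence, if $d\to\infty$ and $d/n\to\theta\in(0,1)$,*
$$(\Lambda^\star)^{1/d}\ \longrightarrow\ e\,(1-\theta)^{(1-\theta)/\theta}.$$
*The limit is $e$ if $\theta=1$ and $(n-d)/\sqrt{d\log d}\to\infty$. For $\delta\le1/2$, these limits are unchanged if validity is required only for i.i.d. domains.*

(c) *Call a rule equivariant if applying an invertible linear map to the features applies the same map to $\widehat A$. Among equivariant rules, the corresponding limit for $\theta\in(0,1)$ is $(1-\theta)^{-1/2}$.*

The logarithm of the limit in (b) is the average of $-\log(1-s)$ over $[0,\theta]$. By strict convexity, it is smaller than the logarithm of the limit in (c).

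The upper bound in (b) comes from a geometric inequality. For $X=(x_1,\dots,x_n)$, let $X_{-i}$ omit $x_i$. For a set $\Omega$ of such tuples, the *$i$-th fiber* at $X$ is the set of vectors that can replace $x_i$ without leaving $\Omega$.

**Theorem 3 (Fiber Inequality).** *Let $n\ge d+2$, and let $\Omega\subset(\mathbb R^d)^n$ be a bounded Borel set of positive measure. Suppose that for every $X\in\Omega$ and every $i$, the $i$-th fiber has volume at least $\Lambda\,\omega_dv(X_{-i})$. Then*
$$\Lambda\le\Gamma(d,n)\,n^{O(n^2/(n-d)^2)}.$$

All proofs are in Appendix A.

## 3 Method

### 3.1 Selecting Informative Domains

For a list $B$ of positive semidefinite matrices $D_s$, take independent vectors with $\mathbb E[x_sx_s^\top]=D_s$. Let $\Phi(B)$ be the expected determinant of their Gram matrix, with $\Phi(\emptyset)=1$. Expanding the determinant gives
$$\Phi(B)=\sum_{\sigma\in\mathrm{Sym}(B)}\operatorname{sgn}(\sigma)\prod_{\text{cycles }(s_1\dots s_r)\text{ of }\sigma}\operatorname{tr}(D_{s_1}\cdots D_{s_r}).$$
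So $\Phi$ depends only on the matrices and is linear in each. We write $B-s$ and $B+D$ for deletion and insertion.

The rule for Theorem 1 has three steps.

1. Among sets $B$ of at most $m$ sources with $\Phi(B)>0$, maximize $|B|$ first and $\Phi(B)$ second.
2. Let $\mathcal D$ consist of all $D\succeq0$ with $\Phi(B-s+D)\le\Phi(B)$ for every $s\in B$. If $|B|<m$, also require $\Phi(B+D)=0$. If the profile is known, also require $\Phi(B+D)\le H_n^2\Phi(B)$.
3. Let $\widehat M$ maximize the determinant over $C+\mathcal D$, and return $\{x:x^\top\widehat M^{-1}x\le d/\alpha\}$.

The last step is a convex program with at most $m+1$ linear constraints. For $m=1$ and unknown profile, it returns exactly $M_\varepsilon$ with $\varepsilon=\max_s\operatorname{tr}D_s$.

### 3.2 Selecting Informative Features

Fix $\Lambda\ge1$. Let $\Omega_0$ be the set of $n$-tuples in $\mathbb B$ that span $\mathbb R^d$. For a spanning $m$-tuple $B$, put $F_t(B)=\{x:(B,x)\in\Omega_t\}$. Call $B$ *light at time $t$* if
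$$\operatorname{vol}F_t(B)\le\Lambda\,\omega_dv(B).$$
Obtain $\Omega_{t+1}$ from $\Omega_t$ by deleting every $X$ for which some $X_{-i}$ is light at time $t$. These sets are Borel and invariant under permutations. Let $t(B)$ be the first time at which $B$ is light.

The rule for Theorem 2 considers all $m$-tuples of source features, with repetitions allowed. It maximizes the rank and then minimizes $t(B)$. It returns $F_{t(B)}(B)$ if $B$ spans $\mathbb R^d$, and the span of $B$ otherwise.

## 4 Numerical Comparison

Table 1 evaluates the limits in Theorem 2. Ratios of volumes are the $d$-th powers of its entries.

Table 1: Smallest achievable ratio of volume radii.

| $\theta=d/n$ | 0.25 | 0.5 | 0.9 | 0.99 | $\to1$ |
|---|---|---|---|---|---|
| Equivariant rules | 1.155 | 1.414 | 3.162 | 10 | $\infty$ |
| All rules | 1.147 | 1.359 | 2.105 | 2.595 | $e$ |

To illustrate Theorem 1, take three sources, one permitted failure and the profile $(10,1,\dots,1)$. A budget based on the largest discrepancy can be $100$. The minimax budget is $H_2^2\approx3.31$. When $C$ is negligible and $d$ is large, the volume radius is smaller by a factor of $5.5$.

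More generally, suppose that $r<n$ axes are arbitrarily long and the others equal $\sigma$. Then $H_n\le\sigma n/(n-r)$, whatever the lengths of those $r$ axes.

## 5 Related Work

**Domain Generalization.** The spiked support and the volume bound on false acceptance come from AdaSpike. Dwork et al. (2025) characterize, up to logarithms, the number of domains needed to compete with a class of classifiers. Two-level coverage as in Definition 1 is studied by Duchi et al. (2024). These works do not determine minimax volumes.

**Minimum-Volume Regions.** Gao et al. (2025a,b) give efficient algorithms that compete with balls and well-conditioned ellipsoids. They allow outliers and use on the order of $d^2$ samples.

For enclosing ellipsoids, the best earlier guarantees we know come from core sets (Kumar & Yıldırım, 2005) and from the exchange argument for D-optimal designs (Madan et al., 2019). That argument gives the upper bound in Theorem 2(c), and Theorem 2(b) improves on it exponentially.

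Neumayer & Ullrich (2026) use D-optimal subsets to bound distances to a span by Kolmogorov widths. This is the closest result to the rank-one case of Lemma 1 below.

**Techniques.** Proposition 1(a) is the standard stable-compression argument (see Bousquet et al., 2020). The deletion process in Section 3.2 follows one-inclusion arguments for list learning (Charikar & Pabbaraju, 2023). The balancing of columns is due to Barthe (1998) and Forster (2002).

James & Stein (1961) showed that triangular covariance estimators beat fully equivariant ones in the Gaussian model. Their idea motivates our lower bound, and Theorem 2 is a distribution-free counterpart for regions. The constant $\Gamma$ also appears in the rounding of D-optimal designs (Singh & Xie, 2020).

## 6 Conclusion

The amount of source geometry that can be trusted is governed by $m=\delta(S+1)$. For small $m$, a spiked support with a harmonic-mean budget has the minimax volume. Competing with full geometry becomes possible at $m=d$. Its exact price is then given by $\Gamma$, and no equivariant rule attains it.

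## References

Anonymous. How much source geometry to trust? Adaptive spiked supports for open-set domain generalization. ICLR submission, 2027.

K. Ball. Shadows of convex bodies. *Trans. Amer. Math. Soc.*, 1991.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.

M. Charikar, C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.

S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, 2003.

J. Duchi, S. Gupta, K. Jiang, P. Sur. Predictive inference in multi-environment scenarios. Preprint, 2024.

C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.

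J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 2002.

C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025a.

C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025b.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

W. James, C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.

P. Kumar, E. A. Yıldırım. Minimum-volume enclosing ellipsoids and core sets. *J. Optim. Theory Appl.*, 2005.

B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

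S. Neumayer, T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling. arXiv:2609.15556, 2026.

M. Singh, W. Xie. Approximation algorithms for D-optimal design. *Math. Oper. Res.*, 2020.

## A Proof of Theoretical Analysis

### A.1 Notations and Cited Facts

We identify a tuple with the matrix having those columns. Write $\Sigma=XX^\top$ and $\Sigma_{-i}=\Sigma-x_ix_i^\top$. The *leverage* of column $i$ is $\ell_i=x_i^\top\Sigma^{-1}x_i$. Leverages sum to the number of rows, and
$$\det\Sigma_{-i}=(1-\ell_i)\det\Sigma,\qquad x_i^\top\Sigma_{-i}^{-1}x_i=\frac{\ell_i}{1-\ell_i}.$$
For an $m$-tuple $B$ enclosed by the ellipsoid of $M$, we have $\operatorname{tr}(M^{-1}BB^\top)\le m$. The AM–GM inequality then gives
$$\det(BB^\top)^{1/2}\le(m/d)^{d/2}v(B).\tag{1}$$

We write $h$ for differential entropy and $\operatorname{avg}$ for a uniform average. We use Stirling's estimate $\omega_r\le(2\pi e/r)^{r/2}\le O(\sqrt r)\,\omega_r$ and four published facts.

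- **(F1)** If orthogonal projections satisfy $\sum_iw_i\Pi_i=I$ with $w_i>0$, then $h(z)\le\sum_iw_ih(\Pi_iz)$ for every bounded random vector $z$ with bounded density. This is the geometric Brascamp–Lieb inequality in entropy form (Ball, 1991; Barthe, 1998; Carlen & Cordero-Erausquin, 2009).
- **(F2)** $\Pr(\chi^2_d\le d-2\sqrt{dx})\le e^{-x}$ (Laurent & Massart, 2000).
- **(F3)** The projection of a unit vector onto a uniformly random $r$-dimensional subspace of $\mathbb R^n$ has length above $(1+s)\sqrt{r/n}$ with probability at most $e^{-rs^2/2}$ (Dasgupta & Gupta, 2003).
- **(F4)** A matrix with $n$ independent $N(0,N)$ columns has expected operator norm at most $\sqrt{\operatorname{tr}N}+\sqrt{n\|N\|}$ (Gordon, 1985).

### A.2 Proof of Proposition 1

(a) Break ties with independent uniform labels on the candidates. By exchangeability, the best candidate of all $S+1$ domains uses the target with probability at most $m/(S+1)$. Otherwise it is also the best source candidate, and its region covers the target.

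(b) The failure probabilities of the $S+1$ domains, each taken as the target, sum to at most $m=n-1$. The coverage probabilities of the $n$ random domains therefore sum to at least $1$. ∎

### A.3 Proof of Theorem 1

For vectors $(x_s)_{s\in B}$, let $w(B)$ be the volume of the parallelepiped they span. Then $\Phi(B)=\mathbb E\,w(B)^2$.

**Lemma 1 (Harmonic Bound).** *If $1\le|B|=j\le d$ and $\operatorname{tr}(E^{-1}D_s)\le1$ for all $s\in B$, then $\Phi(B)\le H_j^2\max_s\Phi(B-s)$.*

*Proof.* Suppose that the $x_s$ are linearly independent. Let $(y_s)$ be the dual basis in their span, so that $|y_s|=w(B-s)/w(B)$. The orthogonal projection onto the span is $\Pi=\sum_sx_sy_s^\top$. Ky Fan's minimum principle gives
$$\frac j{H_j}\le\operatorname{tr}(E^{-1/2}\Pi)\le\sum_s|E^{-1/2}x_s|\,|y_s|.$$
Hence
$$\frac j{H_j}\,w(B)\le\sum_s|E^{-1/2}x_s|\,w(B-s),$$
and this also holds for dependent vectors. Take $L^2$ norms and apply the triangle inequality. The two factors in each summand are independent, and $\mathbb E|E^{-1/2}x_s|^2\le1$. ∎

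**(A) The set $\mathcal D$ is compact.** If $B=\emptyset$, then $\mathcal D=\{0\}$. Otherwise, take linearly independent $(x_s)_{s\in B}$ and write $x=\sum_sc_sx_s+x^\perp$, with $x^\perp$ orthogonal to their span. Then
$$w(B-s+x)^2=c_s^2w(B)^2+|x^\perp|^2w(B-s)^2,\qquad w(B)\le|x_s|\,w(B-s).$$
By Cauchy–Schwarz,
$$w(B)^2|x|^2\le\Big(\sum_s|x_s|^2\Big)\sum_sw(B-s+x)^2 .$$
This is trivial for dependent vectors.

Realize $x_s$ using independent signs in an eigenbasis of $D_s$, so that $|x_s|^2=\operatorname{tr}D_s$ always. Taking expectations and dividing by $\Phi(B)$ gives, for $D\in\mathcal D$,
$$\operatorname{tr}D\le m\sum_{s\in B}\operatorname{tr}D_s.\tag{2}$$
Under profile $a$, the right side is at most $m^2a_1^2$.

**(B) Validity.** Let $B$ be a best candidate in a collection, and let $t\notin B$. Optimality shows that $D_t$ satisfies the first two requirements in the definition of $\mathcal D$. When the profile is known and $|B|=m$, Lemma 1 applied to $B+D_t$ gives the third. When $|B|<m$, the third follows from the second.

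The set $\mathcal D$ is convex, so first-order optimality of $\log\det\widehat M$ yields
$$\operatorname{tr}(\widehat M^{-1}T_t)\le\operatorname{tr}\big(\widehat M^{-1}(C+D_t)\big)\le d.$$
By Markov's inequality, the region covers $P_t$. Proposition 1(a) applies.

**(C) Volume.** For a set $J$ with $\Phi(J)>0$, let $\Pi_J$ project onto the span of its random vectors, and put
$$W_J=\mathbb E[w(J)^2(I-\Pi_J)]/\Phi(J).$$
Then $0\preceq W_J\preceq I$, $\operatorname{tr}(I-W_J)=|J|$, and $\Phi(J+D)=\Phi(J)\operatorname{tr}(DW_J)$.

Let $\varepsilon=H_n^2$ if the profile is known, and $\varepsilon=H_m^2$ otherwise. If the profile is known or $|B|<m$, set $W=W_B$. In the remaining case, set $W=W_{B-s}$ for the maximizing $s$ in Lemma 1. In every case, $\operatorname{tr}(DW)\le\varepsilon$ on $\mathcal D$.

Put $\zeta=\varepsilon/(dm^2a_1^2)\le1/d$ and $W'=(1-1/d)W+\zeta I\preceq I$. By (2), $\operatorname{tr}(DW')\le\varepsilon$ on $\mathcal D$.

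An eigenvalue $1-p$ of $W$ gives an eigenvalue of $W'$ that is at least $(1-1/d)^{1-p}\zeta^p$, by weighted AM–GM. The numbers $p$ sum to at most $m$, so $\det W'\ge\zeta^m/4$.

The matrix $M'=M_\varepsilon+\tau(W'^{-1}-I)$ dominates both $M_\varepsilon$ and $\tau W'^{-1}$. Hence, for $D\in\mathcal D$,
$$\operatorname{tr}\big(M'^{-1}(C+D)\big)\le\operatorname{tr}(M_\varepsilon^{-1}C)+\varepsilon/\tau=d .$$
By AM–GM, $\det\widehat M\le\det M'$. Since $\tau M_\varepsilon^{-1}\preceq I$,
$$\det M'\le\frac{\det M_\varepsilon}{\det W'}\le4\zeta^{-m}\det M_\varepsilon.$$
This proves both upper bounds.

**(D) Hard domains.** Put $H=H_n$ and $\varepsilon=H^2$. By the Schur–Horn theorem, there is a symmetric $n\times n$ matrix $R$ with eigenvalues $1/a_1,\dots,1/a_n$ and constant diagonal $1/H$.

Let $u_i=\sqrt H\,R^{-1/2}e_i$. Then $|Ru_i|=1$. The inverse Gram matrix of the $u_i$ is $R/H$, so each $u_i$ is at distance exactly $H$ from the span of the others.

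Set $\eta=\frac12(n/d)^{1/3}$ and $\lambda=(1+3\eta)(1+\eta)$. Let $N$ have the eigenvectors of $C$ and eigenvalues
$$\nu_j=\min\{(\tau-\gamma_j)_+,\ H^2/(\eta d)\}.$$
We have $\max(\gamma_j,\tau)/(\gamma_j+\nu_j)\le\exp\big((\tau-\gamma_j)_+\eta d/H^2\big)$. Multiplying over $j$ gives
$$\det(C+N)\ge e^{-\eta d}\det M_\varepsilon.\tag{3}$$

Let $G$ have $n$ independent $N(0,N/(\lambda H)^2)$ columns, and set $b_i=Gu_i$. By (F4), $\mathbb E\|G\|\le1/(1+\eta)$. So the event $\mathcal G=\{\|G\|\le1\}$ has probability at least $\eta/2$. On $\mathcal G$, the $j$-th singular value of $GR^{-1}$ is at most $a_j$. All the $b_i$ then lie in one centered ellipsoid with semi-axes $a$.

Let $\alpha'=\alpha+\eta\alpha(1-\alpha)$ and $Z\sim N(0,C)$. Let $Q_b$ be the distribution that gives $(Z+b)/\sqrt{\alpha'}$ with probability $\alpha'$, and $0$ otherwise. Its second moment is $C+bb^\top$. A region covering $Q_b$ contains $(Z+b)/\sqrt{\alpha'}$ with probability at least $1-\alpha/\alpha'\ge\eta(1-\alpha)/2$.

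**(E) The lower bound.** Consider a valid rule with worst-case volume $V$. Conditionally on $\mathcal G$, apply Proposition 1(b) to $Q_{b_1},\dots,Q_{b_n}$ and copies of $Q_0$. Now remove the conditioning. For some target $i$,
$$\Pr\big(\operatorname{vol}\widehat A\le V,\ Z+b_i\in\sqrt{\alpha'}\widehat A\big)\ge p:=\frac{\eta^2(1-\alpha)}{4n}.$$

Given $(b_s)_{s\ne i}$, the vector $Z+b_i$ is Gaussian with covariance $\Xi=C+N/\lambda^2$, because $u_i$ is at distance $H$ from the span of the others. Take $x=\log(2/p)$ in (F2). Except with probability $p/2$, the conditional density at $Z+b_i$ is at most $(2\pi e)^{-d/2}\det(\Xi)^{-1/2}e^{\sqrt{dx}}$. Therefore
$$V\ge\frac p2\Big(\frac{2\pi e}{\alpha'}\Big)^{d/2}\det(\Xi)^{1/2}e^{-\sqrt{dx}}.$$
Finally, $\Xi\succeq(C+N)/\lambda^2$, $\alpha'\le(1+\eta)\alpha$ and $x=O_\alpha(\log d)$. Together with (3), these give $V\ge V(H^2)e^{-O_\alpha(\eta d)}$. ∎

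### A.4 Proof of Theorem 3

Assume $\Lambda\ge1$. For a uniform point of a set, the expected log-volume of the $i$-th fiber equals $h(x_i\mid X_{-i})$. We first remove degenerate tuples and then bound these entropies one row at a time. Write $X^{(j)}$ for the first $j$ rows of $X$.

**(A) Removing degenerate tuples.** Let $X$ be uniform on $\Omega$. By the hypothesis and (1), if a set $U$ is determined by $X_{-s}$ and $\beta$ is a constant, then
$$\operatorname{vol}U\le\beta\,\omega_d\det(\Sigma_{-s})^{1/2}\quad\Longrightarrow\quad\Pr(x_s\in U)\le\beta n^{d/2}.\tag{4}$$

Put $L=n^3$ and $q_i=x_i^\top\Sigma_{-i}^{-1}x_i$. Suppose that $q_i>e^L$. Some $s\ne i$ has leverage at most $d/(n-1)$ in $X_{-i}$. For this $s$,
$$x_s^\top\Sigma_{-i,-s}^{-1}x_s\le n,\qquad\det\Sigma_{-i,-s}\le e^{-L}\det\Sigma_{-s}.$$
The second condition depends only on $X_{-s}$. By (4), $\Pr(\max_iq_i>e^L)\le n^{d+2}e^{-L/2}$.

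Next fix $i$, an index $j\le d$, and $j-1$ columns other than $i$. Let $\varphi(x)$ be the determinant of the first $j$ coordinates of $x$ and of those columns. This linear functional is determined by $X_{-i}$ and is almost surely nonzero. After whitening by $\Sigma_{-i}$, the set
$$\Big\{x:\ x^\top\Sigma_{-i}^{-1}x\le e^L,\ \ \varphi(x)^2\le e^{-nL}\sum_{s\ne i}\varphi(x_s)^2\Big\}$$
is a slab of half-width $e^{-nL/2}$ inside a ball of radius $e^{L/2}$. Since $2\omega_{d-1}\le d\omega_d$, (4) shows that $x_i$ lies in this set with probability at most $n^{d+1}e^{-L}$.

There are at most $n2^n$ such events. So with probability at least $1/2$, none occurs and all $q_i\le e^L$. Call this set of tuples $\Omega'$. Exchanging columns one at a time shows that, on $\Omega'$,
$$\text{any two squared }j\times j\text{ minors of }X^{(j)}\text{ have ratio at most }e^{n^5}.\tag{5}$$

**(B) Fixing the scale.** On $\Omega'$, deleting a column lowers each number $\log\det(X^{(j)}X^{(j)\top})$ by an amount in $[0,L+1]$. Choose a grid in $\mathbb R$ of mesh $2d(L+1)$. By averaging over its shifts, we can arrange that for at least half of $\Omega'$, none of these $d$ numbers lies within $L+1$ above a grid point. Call this subset $\Omega''$.

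Partition $\Omega''$ into cells according to the grid intervals that contain the $d$ numbers. Each $X_{-i}$ determines the cell of $X$, so every fiber of $\Omega''$ lies in one cell.

For $X$ uniform on $\Omega''$, consider the volume of its $i$-th fiber in $\Omega$ divided by that in $\Omega''$. By Fubini, the mean of this ratio is at most $|\Omega|/|\Omega''|\le4$. Jensen's inequality and averaging over cells give one cell such that, for $X$ uniform on it,
$$\operatorname{avg}_i\big[h(x_i\mid X_{-i})-\mathbb E\log v(X_{-i})\big]\ge\log(\Lambda\omega_d/4).\tag{6}$$
From now on, $X$ has this law. Its support and density are bounded, so the entropies below are finite.

**(C) Balancing the columns.** For $t\in\mathbb R^n$ with $\sum_it_i=0$, define
$$\Delta_j(t)=\det\big(X^{(j)}\operatorname{diag}(e^{2t_i})X^{(j)\top}\big)^{1/2},\qquad\kappa_j=\min_t\Delta_j(t),$$
with $\Delta_0=1$.

For $1\le j\le d$, the sum of the $j$ largest $t_i$ is at least $\|t\|_\infty/n$. Cauchy–Binet and (5) therefore give
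$$\Delta_j(t)^2\ge2^{-n}e^{-n^5}e^{2\|t\|_\infty/n}\Delta_j(0)^2.$$
So the minimum is attained with $\|t\|_\infty\le n^6$, and $0\le\log(\Delta_j(0)/\kappa_j)\le n^5$.

The derivative $\partial_i\log\Delta_j$ is the leverage of column $i$ after the columns are multiplied by $e^{t_1},\dots,e^{t_n}$. At a minimizer, all these leverages equal $j/n$.

Take a fixed $1/n$-net $\mathcal N$, in the sup norm, of $\{t:\sum_it_i=0,\ \|t\|_\infty\le n^6\}$, with $\log|\mathcal N|=O(n\log n)$. For $0\le j\le d$, define a smoothed version of $\log\kappa_j$ by
$$p_j=\frac{(n-d)^2}{n-j},\qquad\Psi_j=-\frac1{p_j}\log\operatorname{avg}_{t\in\mathcal N}\Delta_j(t)^{-p_j}.$$
Then $\Psi_0=0$. Since $\log\Delta_j$ is $j$-Lipschitz in the sup norm,
$$0\le\Psi_j-\log\kappa_j\le1+\frac{\log|\mathcal N|}{p_j}=O\Big(\frac{n\log n}{p_j}\Big).\tag{7}$$
On our cell, each $\Psi_j$ consequently stays in a fixed interval of length $n^{O(1)}$.

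**(D) From the entries of a row to its joint entropy.** Fix $0\le j<d$ and condition on $X^{(j)}$. Let $y\in\mathbb R^n$ be the next row. Put $r=n-j$ and $u=r/n$.

Rescale the columns by a minimizer $t^*$ of $\Delta_j$, and write $\tilde y_i=e^{t_i^*}y_i$. Since $\sum_it_i^*=0$, this leaves $\sum_ih(y_i\mid y_{-i})$ unchanged.

Let $Q$ project onto the orthogonal complement of the first $j$ rescaled rows. It has rank $r$ and constant diagonal $u$. Put
$$z=Q\tilde y,\qquad f_i=Qe_i/\sqrt u,\qquad\Pi_i=Q-f_if_i^\top.$$
Then $\sum_i\frac u{r-1}\Pi_i=Q$. Applying (F1) in the range of $Q$ gives
$$u\sum_i\big[h(z)-h(\Pi_iz)\big]\le rh(z)-(r-1)h(z)=h(z).$$

The vector $\Pi_iz$ depends only on $\tilde y_{-i}$. Also, $\langle z,f_i\rangle$ equals $\sqrt u\,\tilde y_i$ plus a function of $\tilde y_{-i}$. Hence
$$h(z)-h(\Pi_iz)=h(\langle z,f_i\rangle\mid\Pi_iz)\ge h(\tilde y_i\mid\tilde y_{-i})+\tfrac12\log u.$$
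Combining the last two displays,
$$\operatorname{avg}_ih(y_i\mid y_{-i})\le\frac{h(z)}r+\frac12\log\frac nr.\tag{8}$$

**(E) Bounding the joint entropy.** Keep $X^{(j)}$ fixed. For each $t$, the quantity $\Delta_{j+1}(t)$ is a Euclidean norm of $z$. We claim that its unit ball has volume
$$\omega_r\,\Delta_j(t)^{-(r-1)}/\kappa_j.\tag{9}$$

To see this, measure the cylinder $\{y:\Delta_{j+1}(t)\le1\}$ modulo the lattice generated by the rows of $X^{(j)}$. Column scalings of determinant one preserve this measure. After scaling by $t$, the lattice has covolume $\Delta_j(t)$ and the cross-section is a ball of radius $1/\Delta_j(t)$. After scaling by $t^*$, the covolume is $\kappa_j$ and the cross-section is the unit ball in question. Equating the two values gives (9).

The function $g(z)=e^{\Psi_{j+1}}$ is positively homogeneous of degree one. Put $p=p_{j+1}$, so that
$$g^{-p}=\operatorname{avg}_t\Delta_{j+1}(t)^{-p},\qquad p\le r,\qquad p(r-1)/r=p_j.$$
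In polar coordinates, $\operatorname{vol}\{g\le1\}=\frac1r\int_{\mathbb S^{r-1}}g^{-r}$. The triangle inequality in $L^{r/p}(\mathbb S^{r-1})$, together with (9), yields
$$\operatorname{vol}\{g\le1\}^{p/r}\le(\omega_r/\kappa_j)^{p/r}\operatorname{avg}_t\Delta_j(t)^{-p_j}.$$
Equivalently,
$$\operatorname{vol}\{g\le1\}\le\omega_re^{-(r-1)\Psi_j}/\kappa_j.$$

The vector $z$ lies in a shell on which $\log g$ ranges over an interval of length $L'=n^{O(1)}$. The integral of $g^{-r}$ over that shell is $rL'\operatorname{vol}\{g\le1\}$. Gibbs' inequality, with reference density proportional to $g^{-r}$ on the shell, gives
$$h(z)\le r\,\mathbb E[\Psi_{j+1}\mid X^{(j)}]-(r-1)\Psi_j-\log\kappa_j+\log\omega_r+O(\log n).$$
Substitute this into (8), and use (7) and Stirling's estimate:
$$\operatorname{avg}_ih(y_i\mid y_{-i})\le\mathbb E[\Psi_{j+1}\mid X^{(j)}]-\Psi_j+\frac12\log\frac{2\pi e}n+\log\frac n{n-j}+O\Big(\frac{n\log n}{(n-d)^2}\Big).$$

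By the chain rule, and because conditioning reduces entropy, $h(x_i\mid X_{-i})$ is at most the sum over rows of $h(y_i\mid y_{-i},X^{(j)})$. The terms $\mathbb E\Psi_j$ telescope. Applying (7) at $j=d$, we obtain
$$\operatorname{avg}_ih(x_i\mid X_{-i})\le\mathbb E\log\kappa_d+\frac d2\log\frac{2\pi e}n+\log\Gamma(d,n)+O\Big(\frac{n^2\log n}{(n-d)^2}\Big).\tag{10}$$

**(F) Comparing with enclosing ellipsoids.** Let $t$ minimize $\Delta_d$. Put $\tilde x_s=e^{t_s}x_s$ and $c=d/n$. The projection $P$ onto the row space of $\tilde X$ has constant diagonal $c$, and $\det\tilde\Sigma_{-i}=(1-c)\kappa_d^2$.

The leverage of column $s$ in $\tilde X_{-i}$ is
$$\ell_s^i=c+\frac{P_{is}^2}{1-c}\ge c.$$
Both $\sum_{s\ne i}\ell_s^i$ and $\sum_{i\ne s}\ell_s^i$ equal $d$.

Let the ellipsoid of $M$ enclose $X_{-i}$. Put
$$N=\tilde\Sigma_{-i}^{1/2}M^{-1}\tilde\Sigma_{-i}^{1/2},\qquad b_s=\tilde\Sigma_{-i}^{-1/2}\tilde x_s\big/\sqrt{\ell_s^i}.$$
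The $b_s$ are unit vectors with $\sum_{s\ne i}\ell_s^ib_sb_s^\top=I$, and $b_s^\top Nb_s\le e^{2t_s}/c$. By concavity of the logarithm,
$$\log\det N=\sum_{s\ne i}\ell_s^i\,b_s^\top(\log N)b_s\le\sum_{s\ne i}\ell_s^i\log(b_s^\top Nb_s)\le2\sum_{s\ne i}\ell_s^it_s-d\log c.$$
The terms containing $t$ cancel when averaged over $i$. Hence
$$\operatorname{avg}_i\log v(X_{-i})\ge\log\kappa_d+\frac d2\log\frac dn+\frac12\log(1-c).$$
Combining this with (6), (10) and $(2\pi e/d)^{d/2}\le O(\sqrt d)\,\omega_d$ proves the theorem. ∎

### A.5 Proof of Theorem 2

**(A) Finiteness and the equivariant rule.** Suppose $m<d$. Apply Proposition 1(b) to point masses at $n$ independent uniform points of $\mathbb B$, with the other domains at $0$. When one of the $n$ points is the target, the sources span a proper subspace. A rule of finite price then returns a null set, which contains the target with probability zero. So no valid rule has finite price.

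Suppose $m\ge d$. Choose an $m$-tuple $B$ of features that maximizes the rank and then $\det(BB^\top)$. If it does not span $\mathbb R^d$, return its span. Otherwise, every feature $x$ of the collection has the smallest leverage in $(B,x)$, and that leverage is at most $d/n$. So $x$ lies in
$$\{x:\ x^\top(BB^\top)^{-1}x\le d/(n-d)\}.$$
Returning this ellipsoid is equivariant, and it is valid by Proposition 1(a). By (1), its price is at most $(m/(n-d))^{d/2}$. This proves (a) and the upper bound in (c).

**(B) The optimal rule.** Run the deletion process of Section 3.2 with $\Lambda$ larger than the bound in Theorem 3. Suppose that $\Omega_\infty=\bigcap_t\Omega_t$ is nonempty. By continuity of measure, at each of its points, every fiber over a spanning $X_{-i}$ has volume at least $\Lambda\omega_dv(X_{-i})>0$.

Every spanning $n$-tuple has some spanning $X_{-i}$. For almost every replacement of that $x_i$, all $n$ subtuples of size $m$ span. So the points of $\Omega_\infty$ with this last property form a nonempty set with the same lower bounds on its fibers. Applying Fubini one coordinate at a time shows that this set has positive measure. This contradicts Theorem 3.

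Hence $\Omega_\infty$ is empty, and every $t(B)$ is finite. Let $B$ be a best spanning candidate, and let $x$ be any feature of the collection. No subtuple of $(B,x)$ is light before time $t(B)$, so $x\in F_{t(B)}(B)$. If the best candidate does not span $\mathbb R^d$, its span contains every feature.

The rule is therefore valid by Proposition 1(a). Its price is at most $\Lambda$ by construction.

**(C) The lower bound.** Let $G$ be a standard Gaussian $d\times n$ matrix. Define the rows of $X$ recursively by
$$\mathrm{row}_{j+1}(X)=\lambda^j\beta_j^\top X^{(j)}+\mathrm{row}_{j+1}(G),$$
where the $\beta_j\sim N(0,I_j)$ are independent and $\lambda$ is large. Thus $X=TG$, with $T$ lower triangular and with unit diagonal. In particular, $v(X)=v(G)$.

Fix $i$. Given $X_{-i}$, the $\beta_j$ are independent Gaussian vectors, because the likelihood factors over rows. Given also the first $j$ coordinates $x_i^{(j)}$, the next coordinate of $x_i$ is Gaussian with variance
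$$\sigma_j^2=1+x_i^{(j)\top}\big(\lambda^{-2j}I+X^{(j)}_{-i}X^{(j)\top}_{-i}\big)^{-1}x_i^{(j)}.$$
The conditional density of $x_i$, evaluated at $x_i$, is therefore
$$f=\prod_{j<d}(2\pi\sigma_j^2)^{-1/2}e^{-\xi_j^2/2},$$
where the standardized innovations $\xi_j$ are independent $N(0,1)$ variables.

The leading $j\times j$ block of $T^{-1}$ is $O(\lambda^{j-1})$. So as $\lambda\to\infty$, we have $\sigma_j^{-2}\to1-\ell_{ij}$ almost surely, where $\ell_{ij}$ is the leverage of column $i$ in $G^{(j)}$.

Apply (F3) to each $1-\ell_{ij}$, using $\sum_{j<d}(n-j)^{-1/2}\le2\sqrt d$. Apply (F2) to $\sum_j\xi_j^2$. For large $\lambda$, except with probability $1/(8n)$,
$$f\le f^*:=(2\pi e)^{-d/2}\,\Gamma^{-1/2}\,n^{O(\sqrt d)}.$$

Next, $v(G)^2\le(\max_s\ell_{sd})^d\det(GG^\top)$ and $\mathbb E\det(GG^\top)=n^d/\Gamma$. By (F3) and Markov's inequality, except with probability $1/(8n)$,
$$v(X)\le v^*:=d^{d/2}\,\Gamma^{-1/2}\,n^{O(\sqrt d)}.$$

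Scale $X$ by a constant so small that all columns lie in $\mathbb B$ except with probability $1/(4n)$. Replace any column outside $\mathbb B$ by $0$. Scaling does not change the product $f^*v^*$.

Apply Proposition 1(b) to point masses at the columns, with the other domains at $0$. A valid rule of price $\Lambda$ must satisfy
$$\frac1n\le\frac1{2n}+f^*\Lambda\,\omega_dv^*.$$
Hence $\Lambda\ge\Gamma n^{-O(\sqrt d)}$. The limits in (b) follow from
$$\frac1d\log\Gamma\to-\frac1\theta\int_0^\theta\log(1-s)\,ds=1+\frac{1-\theta}\theta\log(1-\theta).$$

**(D) Independent domains.** Let $\delta\le1/2$ and fix $\eta\in(0,1)$. Given $T$, generate each domain independently. With probability $(1+\eta)\delta$ it is a point mass at a fresh column as in (C), and otherwise it is a point mass at $0$.

Consider a rule that is valid for i.i.d. domains. Conditionally on the target being of the first kind, the rule covers it with probability at least $\eta/(1+\eta)$. The number $n'$ of domains of the first kind is $(1+\eta+o(1))n$ with probability tending to one.

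So for some such value of $n'$, the conditional coverage probability is at least $\eta/3\ge1/n'$. The calculation in (C) gives $\Lambda\ge\Gamma(d,n')e^{-o(d)}$. Now let $\eta\to0$.

**(E) The equivariant lower bound.** An equivariant rule extends to unbounded data by scaling. Apply Proposition 1(b) with $X=G$, and let $i$ be the resulting target. Put
$$U=\Sigma_{-i}^{-1/2}G_{-i},\qquad z=\Sigma_{-i}^{-1/2}x_i.$$
By equivariance, $\Pr(z\in\widehat A(U))\ge1/n$.

The matrix $U$ has uniformly random orthonormal rows and is independent of $(\Sigma_{-i},x_i)$, hence of $z$. The vector $z$ has the multivariate Student density proportional to $(1+|z|^2)^{-n/2}$. Its squared norm is a ratio $\chi^2_d/\chi^2_{n-d}$ of independent variables.

Fix a small $\eta>0$. By (F3) and chi-square concentration, except with exponentially small probability,
$$v(U)\le(\theta+\eta)^{d/2},\qquad|z|^2\ge\frac\theta{1-\theta}-\eta.$$
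Among sets of a given volume, centered balls have the largest probability under the law of $z$. So for large $d$, coverage with probability $1/n$ requires
$$\Lambda(\theta+\eta)^{d/2}\ge\Big(\frac\theta{1-\theta}-\eta\Big)^{d/2}.$$
Letting $\eta\to0$ proves (c). ∎

## B Limitations

The representation, the prototype and the reference $C$ must be fixed independently of the domains used by the rule. Volumes are measured in the tangent space. The upper bounds transfer to the sphere because its exponential map does not increase volume, but the lower bounds are Euclidean.

The lower bound in Theorem 1 uses exchangeable domains, and we do not claim the same constant under independence. Theorem 2 compares with an ellipsoid containing all source features, so it does not treat outliers. Its optimal rule is not computationally efficient. The exact minimax volume for a prescribed profile, when $m$ is proportional to $d$, remains open.
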